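# Local matching indicators on random chains: an N²/log log N law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the cost $|p-q|^\gamma$ the indicator algorithm of Delon, Salomon and Sobolevski makes on a random chain of $N$ demands and $N$ supplies. The number has order $N^2$ for $\gamma>1/2$ and is polynomially smaller for $\gamma<1/2$. For the square-root cost it is asymptotic to $\kappa N^2/\log\log N$. This reflects a property of the optimal plan itself. Deleting the two extreme points changes the partners of a proportion $\sqrt{\kappa/\log\log N}$ of the others, and changes the optimal cost by an asymptotically Gaussian amount of variance $1/(2\log\log N)$.

## 1. Introduction

For a concave cost, optimal transport on the line splits into problems on chains, in which demands and supplies alternate. Delon, Salomon and Sobolevski [1, 2] solve a chain by computing local matching indicators of increasing order and deleting the points that a negative indicator shows to be matched. Their algorithm is quadratic in the worst case. On random points with cost $|p-q|^\gamma$, they measure growth exponents $1.18$, $1.87$ and $2$ for $\gamma=10^{-3}$, $1/2$ and $1-10^{-3}$.

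In this note we ask what is left of a random chain once no indicator is negative. The remainder, which we call the core, does not depend on the order of the deletions. Its inner points are those whose partners depend on the presence of the two extreme points. Our main result gives its asymptotic size for $\gamma=1/2$, and the cost of the algorithm follows. In particular, the exponent measured as $1.87$ is really $2$, with an iterated logarithm as correction.

The statements on running time concern the algorithm of [1]; Buss and Yianilos [4] have a different one that runs in time $O(N\log N)$. For two independent samples, the optimal cost itself changes behaviour at $\gamma=1/2$ [5, 6], through an imbalance between the samples that a chain does not have. Chains correspond instead to one-colour matchings [3], whose infinite versions are studied by Holroyd, Janson and Wästlund [7].

The location of our threshold is the one predicted by the Imry–Ma argument [8], as in long-range random field Ising chains [9]. Our proof that the critical core has density zero adapts an idea of Aizenman and Wehr [10]. Chatterjee [11] obtained an upper bound $1/\sqrt{\log\log n}$ for boundary influence in the planar random field Ising model. Here that rate is exact. The reason is that, at each doubling of the scale, the variance of the alternating cost per point loses asymptotically twice the fraction that the density of the core loses.

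## 2. Setting of the problem

Fix $0<\gamma<1$. The random chain consists of $2N$ independent uniform points of $[0,1]$, sorted as $x_0<\dots<x_n$ with $n=2N-1$. Even indices are demands and odd indices are supplies. Since the cost is homogeneous, we work instead with $x_0=0$ and independent exponential spacings $\xi_i=x_i-x_{i-1}$ of mean one. The uniform chain is recovered by a translation and a division by a factor asymptotic to $n$.

We identify points with their indices and put $c(a,b)=(x_b-x_a)^\gamma$ for $a\le b$. The pair $(a,b)$ has *span* $b-a$ and *length* $x_b-x_a$. Concavity gives
$$c(a,b')+c(b,a')\le c(a,a')+c(b,b')\qquad(a\le b\le a'\le b').\tag{1}$$

A *chain* $U$ is a finite set of indices of alternating parity. Its *links* are its pairs of consecutive points. For $a\le b$ in $U$, define the alternating sum
$$\varphi_U(a,b)=\sum_{\text{links }(u,u')\text{ of }U\cap[a,b]}(-1)^u c(u,u').$$
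A *window* is a pair $a<b$ in $U$ of odd span. It has order $k$ if $U\cap[a,b]$ has $2k+2$ points. Its *indicator*, written $I_k^p$ or $I_k^q$ in [1], is $c(a,b)-(-1)^a\varphi_U(a,b)$.

A window is *negative* if its indicator is negative, and a chain without negative windows is *reduced*. A *reduction* deletes the inner points of a negative window that is minimal for inclusion. We use two known facts about chains with an even number of points:

1. Optimal plans are non-crossing [12].
2. Every optimal plan matches the points deleted by a reduction in consecutive pairs [2, Theorem 3.2].

A round of the algorithm of [1] computes the indicators of orders $1,2,\dots$ until some order contains negative ones. It then deletes the inner points of all negative windows of that order. Rounds are repeated until none is found. We denote by $T_N$ the number of distinct pairs whose cost is evaluated. Apart from the $2N-1$ initial links, this is the count whose worst case is $(N-1)^2$.

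Constants $C,c>0$ depend only on $\gamma$ and may change from line to line.

## 3. Cores

In a reduced chain,
$$|\varphi_U(a,b)|\le c(a,b)\qquad\text{for all }a\le b\text{ in }U.\tag{2}$$
Indeed, dropping negative terms at the two ends of the sum leaves either nothing or a window starting at an even point. This gives the upper bound, and the lower bound is symmetric.

**Lemma 1.** *All maximal sequences of reductions of a chain end in the same chain, its* core. *Each round of the algorithm is a sequence of reductions.*

**Proof.** Reductions of windows with disjoint interiors commute. Consider minimal negative windows $(a,a')$ and $(b,b')$ with $a<b<a'<b'$, say with $a$ even. Inequality (2) holds on their proper parts, so
$$\varphi_U(b,a')>c(a,a')-c(a,b)>0.$$
If $b$ were odd, we would also have $\varphi_U(b,a')<-c(b,b')+c(a',b')<0$. Hence $b$ is even. For odd $t\in U\cap[a',b')$, (1) gives
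$$c(a,t)+\varphi_U(t,b')>c(a,t)+c(b,b')-c(b,t)\ge c(a,b').$$
Thus the chain $\{a\}\cup(U\cap[t,b'])$ is not reduced. Its negative windows all start at $a$, so a reduction produces a chain of the same form with a larger $t$.

After reducing $(a,a')$, we can therefore delete everything between $a$ and $b'$. By symmetry we can do the same after reducing $(b,b')$. Uniqueness follows by induction on the number of points.

For the last assertion, take the negative windows of a round from left to right. The same computation absorbs each window that overlaps its predecessor into the link just created. ∎

Let $\Gamma(i,j)$ be the core of $\{i,\dots,j\}$. Let $K(i,j)$ be its number of links, and put $F(i,j)=\varphi_{\Gamma(i,j)}(i,j)$. Since any subinterval may be reduced first,
$$\Gamma(i,j)\cap[a,b]\subset\Gamma(a,b)\qquad(i\le a\le b\le j).\tag{3}$$

Suppose that $U$ is obtained from an interval by reductions and that $a,b\in U$. None of these reductions had $a$ or $b$ as an inner point. Hence $U\cap[a,b]$, if it is reduced, equals $\Gamma(a,b)$. Call $(a,b)$ an *arch* if $\Gamma(a,b)=\{a,b\}$. Every link of $U$ is then an arch.

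**Lemma 2.** *Let $n$ be odd, and let $W(i,j)$ be the optimal cost on $\{i,\dots,j\}$. Almost surely,*
$$F(0,n)=W(0,n)-W(1,n-1),$$
*and the inner points of $\Gamma(0,n)$ are exactly those whose partners differ in the two optimal plans.*

**Proof.** An indicator of positive order is strictly monotone in the position of an inner point, so almost surely none vanishes. A reduced chain of even size then has the consecutive matching as its only optimal plan. Otherwise an innermost matched pair enclosing other points would have a negative indicator.

First reduce $\{1,\dots,n-1\}$. The deleted pairs belong to both plans. The rest of the second plan consists of the links of $\Gamma(1,n-1)$ that start at odd points.

Now reduce $\{0\}\cup\Gamma(1,n-1)\cup\{n\}$. At every stage, the inner points form a consecutive part of $\Gamma(1,n-1)$, so a negative window starts at $0$ or ends at $n$. The deleted pairs thus start at odd points, and again belong to both plans. On $\Gamma(0,n)$, the first plan uses the links starting at even points and the second uses the others. ∎

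We next describe how two reduced chains merge.

**Lemma 3.** *Let $(a_0,b_0)$ be a link of $U$ such that $U\cap(-\infty,a_0]$ and $U\cap[b_0,\infty)$ are reduced. The windows $(a_t,b_t)$, $1\le t\le r$, of a maximal sequence of reductions satisfy $[a_0,b_0]\subset\dots\subset[a_r,b_r]$. Put*
$$X=\varphi_U-c,\qquad \Delta_t=\varphi_U(a_t,b_t)-(-1)^{a_t}c(a_t,b_t).$$

1. *After $t$ reductions, the alternating sums across $(a_t,b_t)$ equal $\varphi_U-\Delta_t$. Moreover $\Delta_0=0$, and $\Delta_t-\Delta_{t-1}$ has the sign of $(-1)^{a_t}$.*
2. *If $a_t$ is even for all $t>t_0$, then $X(a,b)\le\Delta_r$ for all $a\le a_{t_0}$ and $b\ge b_{t_0}$ in $U$.*

**Proof.** A negative window must contain the joining link, and its reduction leaves two reduced chains joined by a link. This gives the nesting, and assertion 1 follows from the definitions.

Let $t>t_0$, let $H=[a_t,b_t]$, and let $J\supset[a_{t-1},b_{t-1}]$ have its ends in $U$. If $J\not\supset H$, minimality and (2) give $X(J\cap H)\le\Delta_{t-1}<X(H)$. By (1),
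$$X(J\cup H)\ge X(J)+X(H)-X(J\cap H)\ge X(J).$$
We can therefore enlarge $[a,b]$ step by step, without decreasing $X$, until it contains $[a_r,b_r]$. Then (2) in the core gives assertion 2. ∎

Apply the lemma to $\Gamma(i,z)\cup\Gamma(z,j)$. Either $K$ and $F$ are additive at $z$, or there is an arch $(a,b)$ with $i\le a<z<b\le j$ such that
$$\begin{gathered}0\le K(i,z)+K(z,j)-K(i,j)\le b-a,\\ |F(i,z)+F(z,j)-F(i,j)|\le\min\{c(a,z),c(z,b)\}.\end{gathered}\tag{4}$$
The second bound follows by induction on $t$. For even $a_t$ we have $\Delta_{t-1}<\Delta_t\le c(a_t,z)+c(z,b_t)-c(a_t,b_t)$, and the odd case is symmetric. With (2), it yields
$$|F(i,j)-F(z,j)|\le2c(i,z),\qquad |F(i,j)-F(i,z)|\le2c(z,j).\tag{5}$$

## 4. Random chains

Put $\rho(n)=\mathbb E K(0,n)/n$. By (4), $K$ is subadditive. Hence $\rho(n)$ has a limit $\rho_\infty$, and $K(0,n)/n\to\rho_\infty$ almost surely by Kingman's theorem.

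Cut $[0,n]$ into blocks of span $\ell$ and a shorter remainder, and let $\Sigma_\ell$ be the sum of $K$ over the pieces. The pieces are independent, so
$$K(0,n)\le\Sigma_\ell,\qquad \mathbb E\Sigma_\ell\le n\rho(\ell)+\ell,\qquad \operatorname{Var}\Sigma_\ell\le n\ell.\tag{6}$$

For even $n$, reversing the spacings changes the sign of $F(0,n)$, which is therefore centred. Put $V(n)=\mathbb EF(0,n)^2$.

Finally, let $h_s$ be the probability that there is an arch $(a,b)$ with $0\le a<2^s$ and span in $[2^s,2^{s+1})$. An arch of such a span covers a given spacing with probability at most $2h_s$.

**Lemma 4.**

1. *For even $n$, $V(n)\le Cn$ if $\gamma\ge1/2$, and $V(n)\le Cn\rho(n)^{2\gamma}$ if $\gamma\le1/2$.*
2. *We have $h_s\le C2^{-2\gamma s}\max V(n)+Ce^{-c2^s}$, the maximum being over even $n\in[2^{s-1},2^{s+1}]$.*
3. *If $\rho_\infty=0$, then $\sum_sh_s=\infty$.*

**Proof.** 1. By (5), and since $K(0,n+1)\le2K(0,n)$, it suffices to bound the variance for odd $n$. By Lemma 2, $F(0,n)$ agrees almost everywhere with a locally Lipschitz function of the spacings. Off a closed null set the core is locally constant, and we may differentiate with the core fixed.

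Tensorizing the exponential Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E[\xi f'(\xi)^2]$ [13] gives
$$\operatorname{Var}F(0,n)\le\gamma^2\,\mathbb E\sum d^{2\gamma-1},$$
where $d$ runs over the lengths of the links of the core. For $\gamma\ge1/2$ the sum is at most $n+x_n$. For $\gamma\le1/2$ and any $t>0$, it is at most
$$K(0,n)t^{2\gamma-1}+\sum_i\xi_i^{2\gamma-1}\mathbf 1_{\xi_i\le t}.$$
Take $t=\rho(n)$.

2. Cut $[0,3\cdot2^s]$ into cells of span $\delta2^s$, where $\delta$ is a small fixed power of two. Except with probability $Ce^{-c2^s}$, the length of each cell is within a factor two of its span. An arch satisfies $|F(a,b)|=c(a,b)$. By (5), rounding its ends inwards to cell boundaries leaves $|F|\ge c2^{\gamma s}$. Apply Chebyshev's inequality to the boundedly many rounded pairs.

3. The spans of the links of the core add up to $n$. Separating those below $2^r$ gives $1\le2^r\rho(n)+2\sum_{s\ge r}h_s$. Let $n\to\infty$: every tail of the series is at least $1/2$. ∎

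**Theorem 5.** *We have $\rho_\infty>0$ if and only if $\gamma>1/2$. For $\gamma<1/2$,*
$$\rho(n)\le Cn^{-(1-2\gamma)/6},\qquad \limsup_{n\text{ odd}}\frac{\log\rho(n)}{\log n}\ge-\frac{1-2\gamma}{2\gamma}.$$

**Proof.** For $\gamma>1/2$, Lemma 4 shows that $h_s$ is summable, and hence that $\rho_\infty>0$.

Now let $\gamma\le1/2$, let $n$ be odd, and write $F=F(0,n)$. For odd $i<n$, put
$$u_i=\frac{\xi_i}{\xi_i+\xi_{i+1}},\qquad w_i=\frac{\xi_i\xi_{i+1}}{\xi_i+\xi_{i+1}}.$$
Given the even points and $x_n$, the $u_i$ are independent and uniform. The derivative $\partial F/\partial x_i$ vanishes outside the core. In the core it equals $\gamma(d^{\gamma-1}+d'^{\gamma-1})$, where $d,d'$ are the lengths of the two links at $i$. Set
$$A=\sum w_i\frac{\partial F}{\partial x_i},\quad \tau^2=\frac{n-1}6,\quad y=\frac1\tau\sum(2u_i-1),\quad \Theta=\frac2{\tau^2}\sum u_i(1-u_i).$$
For $\psi$ constant, or smooth with compact support, the identity $\mathbb E[(2u-1)f(u)]=\mathbb E[u(1-u)f'(u)]$ gives
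$$\mathbb E[A\psi(y)]=\tau\,\mathbb E\big[F\,(y\psi(y)-\Theta\psi'(y))\big].\tag{7}$$
At most $tx_n$ links are longer than $1/t$, so
$$A\ge\gamma t^{2-\gamma}\Big(\frac{K(0,n)-1}2-tx_n-\#\{i:w_i<t\}\Big),\qquad \mathbb P(w_i<t)\le4t.\tag{8}$$

Suppose $\gamma<1/2$. Take $t=\rho(n)/12$ and $\psi=1$. Since $|F|\le x_n^\gamma$, we obtain $n\rho(n)^{3-\gamma}\le Cn^{\gamma+1/2}$, which implies the upper bound. If the bound on the $\limsup$ failed, assertions 1 and 2 of Lemma 4 would make $h_s$ summable, contradicting assertion 3.

Suppose $\gamma=1/2$ and $\rho_\infty>0$. Then (8), with $t=\rho_\infty/12$, gives $A\ge cn$ with probability tending to one. Also $A\ge0$. Take $\psi=\chi/\phi$, where $\phi$ is the standard normal density and $\chi\ge0$ is smooth with compact support, so that $y\psi-\psi'=-\chi'/\phi$.

As $n\to\infty$, $y$ is asymptotically standard normal and $\Theta\to1$, while $|F|\le\sqrt{x_n}$. Dividing (7) by $n$ gives $c\int\chi\le\int|\chi'|$. This is false when $\chi$ has a long plateau. ∎

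## 5. The square-root cost

In this section $\gamma=1/2$.

**Theorem 6.** *There is a constant $\kappa\in(0,\infty)$ such that, as $n\to\infty$,*
$$\frac{\sqrt{\log\log n}}{n}\,K(0,n)\to\sqrt\kappa\ \text{ in }L^2,\qquad \sqrt{\frac{2\log\log n}{n}}\,F(0,n)\to\mathcal N(0,1)\ \text{ in law}.$$

By Lemma 2 and rescaling, these are the statements about optimal plans made in the abstract.

The proof needs three lemmas. Put $v_s=2^{-s}V(2^s)$ and $\rho_s=\rho(2^s)$ for $s\ge1$. We have $v_s>0$, because a chain with nearly equal spacings is reduced. By Section 4,
$$v_s\le C\rho_s\to0,\qquad h_s\to0,\qquad \sum h_s=\infty.$$
We write $\varepsilon(\lambda)$ for a bound of the form $e^{-\lambda+C\sqrt\lambda}$. It absorbs powers of $\lambda$.

We compare the chain with the following Gaussian model. Given a large $\lambda$ and $0<v\le1/(2\lambda)$, put
$$q=\lfloor\lambda/100\rfloor,\qquad M=2^q\le e^{0.007\lambda},\qquad \eta=M^{-1/4}.$$
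A *grid interval* is a subinterval of $[0,2]$ with ends in $M^{-1}\mathbb Z$. Those of length zero are identified with the empty set. Let $B(J)$ be the increment over $J$ of a Brownian motion of variance $v$ per unit time. For a grid interval $I$, define
$$e^\pm(I)=\max_{\text{grid }J\subset I}\big(\pm B(J)-\sqrt{|J|}\big)\ge0.$$
The maximizers are almost surely unique. Call $J$ *violated* if $|B(J)|>\sqrt{|J|}$.

For any interval $I$ of length at most $8\delta$,
$$\mathbb P\big(\exists\text{ grid }J\subset I:\ |J|\ge\delta,\ |B(J)|\ge(1-1/\lambda)\sqrt{|J|}\big)\le\varepsilon(\lambda).\tag{9}$$
Indeed, the variables $\pm B(J)/\sqrt{v|J|}$ have variance one, and their maximum has bounded mean by scaling. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [14].

Let $\mathcal B$ be the event that two nonempty grid intervals $J,J'$ satisfy one of the following:

- for some sign $\sigma$, $\sigma B(J)\ge0.99\sqrt{|J|}$ and $\sigma B(J')\le-0.4\sqrt{|J'|}$;
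- both are violated and $|J\cap J'|\le\frac58|J|$.

The correlation of $B(J)$ and $B(J')$ is nonnegative, and in the second case at most $\sqrt{5/8}$. For fixed intervals and signs, the two probabilities are thus at most $e^{-(0.99^2+0.4^2)\lambda}$ and $e^{-2\lambda/(1+\sqrt{5/8})}$. There are $O(M^4)$ choices, so $\mathbb P(\mathcal B)\le e^{-1.08\lambda}$ for large $\lambda$.

**Lemma 7.** *Let $\lambda$ be large, $s\ge10\lambda$ and $n=2^s$. Assume that $v:=v_{s-q}\le1/(2\lambda)$ and that $h_r\le e^{-2\lambda/3}$ for $s-\lambda\le r\le s+1$. Write $\langle i,j\rangle$ for $[i/n,j/n]$ with both ends rounded down to the grid.*

*The chain can be coupled with $B$ so that the following holds on an event $\mathcal G\subset\mathcal B^c$ with $\mathbb P(\mathcal G^c)\le2e^{-1.08\lambda}$. All $|B(J)|$ are at most $C$, and there is a sign $\sigma$ with $e^{-\sigma}([0,2])=0$. For all $0\le i<j\le2n$, the interval $I=\langle i,j\rangle$ contains a grid interval $J$ such that*
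$$\begin{aligned}\sigma B(J)-\sqrt{|J|}&=e^\sigma(I)+O(\eta),\\ F(i,j)/\sqrt n&=B(I)-\sigma e^\sigma(I)+O(\eta),\\ K(i,j)/n&=\rho_{s-q}\,(|I|-|J|)+O(\eta).\end{aligned}$$
*If $(i,j)$ is an arch, one can take $J=I$.*

**Proof.** We define $\mathcal G$ by $\mathcal B^c$ and three further conditions.

a) *Lengths.* We require $|x_b-b|\le n^{2/3}/2$ for all $b\le2n$. By Kolmogorov's inequality, this fails with probability at most $8n^{-1/3}\le e^{-2\lambda}$. It implies $|c(a,b)-\sqrt{b-a}|\le n^{1/3}$.

b) *Long arches.* Call an arch long if its span is at least $n/M^4$. The interval $[0,2n]$ contains one with probability at most $4M^4e^{-2\lambda/3}$. Let $\tau$ be the first index such that $[0,\tau]$ contains one, with $\tau=2n$ if $[0,2n]$ contains none. We require that $[\tau,2n]$ contain none. Since $\tau$ is a stopping time, this fails with probability at most $(4M^4e^{-2\lambda/3})^2\le e^{-1.2\lambda}$.

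c) *Blocks.* Cut $[0,2n]$ into $2M$ blocks of span $n/M$. For every $k$, we require the sums of $F/\sqrt n$ and of $K/n$ over the first $k$ blocks to be within $\eta$ of $B([0,k/M])$ and $\rho_{s-q}k/M$ respectively. For $K$, Hoeffding's inequality bounds the failure probability by $4Me^{-\sqrt M}$.

For $F$ we use Sakhanenko's theorem [15]: for $p>2$, independent centred variables $\zeta_i$ can be coupled with independent centred Gaussian variables $\zeta_i'$ of the same variances so that
$$\mathbb E\max_k\Big|\sum_{i\le k}(\zeta_i-\zeta_i')\Big|^p\le C_p\sum_i\mathbb E|\zeta_i|^p.$$
Here $\mathbb E|\zeta_i|^p\le C_pM^{-p/2}$ by (2). With $p=1000$, the failure probability is at most $CM^{1-p/4}\le e^{-1.2\lambda}$.

We now work on $\mathcal G$, and divide all costs by $\sqrt n$ for the rest of the proof.

Suppose that $[a,b]$ contains no long arch. By (4), each cut at a block boundary changes $F$ by $O(M^{-2})$ and $K/n$ by $O(M^{-4})$. A single block, or part of one, contributes $O(M^{-1/2})$. By c), $F(a,b)$ and $K(a,b)/n$ are therefore within $O(\eta)$ of $B(\langle a,b\rangle)$ and $\rho_{s-q}|\langle a,b\rangle|$.

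Given $i<j$, condition b) provides $w\in(i,j]$ such that neither $[i,w-1]$ nor $[w,j]$ contains a long arch. Let $U=\Gamma(i,w-1)\cup\Gamma(w,j)$. For $a\le b$ in $U$, we obtain
$$\begin{gathered}\varphi_U(a,b)=B(\langle a,b\rangle)+O(\eta),\qquad c(a,b)=\sqrt{|\langle a,b\rangle|}+O(\eta),\\ \#(U\cap[a,b])/n=\rho_{s-q}|\langle a,b\rangle|+O(\eta).\end{gathered}\tag{10}$$
No link of $U$ is long, so every grid interval in $I$ is of the form $\langle a,b\rangle$ with $a,b\in U$. Also, (2) on the two sides of the link $(w-1,w)$ gives
$$|\varphi_U(a,b)|\le\sqrt2\,c(a,b)+O(\eta).\tag{11}$$
In particular the $B(J)$ are bounded.

Since $\mathcal B$ does not occur, up to the symmetry exchanging the two signs and the two parities, one of the following holds for all grid intervals $J$:
$$\text{(A)}\quad B(J)\ge-0.4\sqrt{|J|},\qquad\qquad\text{(B)}\quad |B(J)|\le0.99\sqrt{|J|}.$$
Take $\sigma=+$, and apply Lemma 3 to $U$ and the link $(w-1,w)$. Write $c_t=c(a_t,b_t)$.

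At a step with $a_t$ odd, we have $c_t<\Delta_{t-1}-\varphi_U(a_t,b_t)$. Moreover, $\Delta_{t-1}$ is at most $0$ or at most the value of $X$ on an earlier window. In case (A), (10) and (11) give
$$c_t\le(\sqrt2-1+0.4)c_t+O(\eta).$$
In case (B), (10) gives $c_t\le0.99c_t+O(\eta)$. Either way, $c_t=O(\eta)$.

Let $t_0$ be the last step with $a_t$ odd, or $0$ if there is none. Then $c_{t_0}$ and $\Delta_{t_0}$ are $O(\eta)$, and $\Delta_r\ge\Delta_{t_0}$. A pair with $X>0$ contains the joining link, and enlarging it to contain $[a_{t_0},b_{t_0}]$ changes $X$ by $O(\eta)$. Lemma 3 thus gives $\max X\le\Delta_r+O(\eta)$.

On the other hand, $\Delta_r=X(a_r,b_r)$ if $r>t_0$, and both are $O(\eta)$ otherwise. Hence
$$\Delta_r=X(a_r,b_r)+O(\eta)=e^+(I)+O(\eta).$$
Take $J=\langle a_r,b_r\rangle$. Since $F(i,j)=\varphi_U(i,j)-\Delta_r$, the three formulas follow from (10). For an arch, $(a_r,b_r)=(i,j)$. ∎

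**Lemma 8.** *Let $s$ be large and $\lambda_s=1/(2v_s)$. Then $\lambda_s\le2\log s+C$, and for $|r-s|\le\lambda_s^2$,*
$$|\lambda_r-\lambda_s|\le1,\qquad h_r+|v_r-v_s|+|\rho_r-\rho_s|\le\varepsilon(\lambda_s).$$

**Proof.** *Step 1: a bound on $h$ improves itself.* Let $\mu\ge\mu_*$, a large constant, and let $r\ge10\mu$. Suppose that $h_{r'}\le e^{-2\mu/3}$ and $v_{r'}\le1/(2\mu)$ for $|r'-r|\le\mu$. Apply Lemma 7 with $n=2^{r+1}$ and parameter $\mu$.

On $\mathcal G$, an arch counted by $h_r$ gives a grid interval with $|I|\ge1/3$ and $|B(I)|\ge\sqrt{|I|}-C\eta$. By (9),
$$h_r\le\varepsilon(\mu)\le e^{-8\mu/9}.$$

Now let $s$ be large and $\mu_*\le\lambda\le s/20$, and suppose that $v_r\le1/(2\lambda)$ for $|r-s|\le5\lambda$. Apply the preceding implication with those values $\mu=(3/4)^k\lambda$ that are at least $\mu_*$, in increasing order. The first application is allowed because $h_r\to0$. Each provides the hypothesis of the next, since $\frac89=\frac23\cdot\frac43$. In total the range of $r$ shrinks by at most $4\lambda$ on each side. We conclude that $h_s\le\varepsilon(\lambda)$.

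*Step 2: a regularized parameter.* For the rest of this proof, define $\lambda_s$ instead by
$$e^{\lambda_s/2}=y_s:=\min_{r\ge1}\big(e^{1/(4v_r)}+|s-r|\big).$$
The sequence $y_s$ is $1$-Lipschitz and tends to infinity. Thus $\lambda_s\le2\log s+C$, and $|\lambda_r-\lambda_s|\le1$ when $|r-s|\le\lambda_s^2$ and $s$ is large. Also $\lambda_s\le1/(2v_s)$. Step 1 gives $h_r\le\varepsilon(\lambda_s)$ in this range.

Let $n=2^s$. For an index $z$, let $S_z$ be the largest span not exceeding $2n$ of an arch with $z$ strictly inside, or $0$ if there is none. For $e^{-\lambda_s}\le\delta\le2$,
$$\mathbb E\big[\sqrt{S_z/n};\,S_z\le\delta n\big]\le C\sum_{2^r\le\delta n}2^{(r-s)/2}h_r\le\sqrt\delta\,\varepsilon(\lambda_s),\tag{12}$$
where we used $h_r\le1$ for $r<s-\lambda_s^2$. Define
$$Q=\frac{F(0,2n)^2-(F(0,n)+F(n,2n))^2}n,\qquad L=\frac{K(0,n)+K(n,2n)-K(0,2n)}n.$$
The two halves are independent, so
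$$\mathbb EQ=2(v_{s+1}-v_s),\qquad \mathbb EL=2(\rho_s-\rho_{s+1}).$$

Under the length condition a), (4) gives $|Q|+L\le C\sqrt{S_n/n}+Cn^{-1/6}$. We always have $|Q|+L\le C(1+x_{2n}/n)$, so by Cauchy–Schwarz the failure of a) contributes $O(n^{-1/6})=O(e^{-3\lambda_s})$. Therefore
$$\mathbb E\big[|Q|+L;\,S_n\le\delta n\big]\le\sqrt\delta\,\varepsilon(\lambda_s).\tag{13}$$
Taking $\delta=2$ and summing over scales proves the bounds on $v_r-v_s$ and $\rho_r-\rho_s$.

*Step 3: the two definitions of $\lambda_s$ agree.* Let $r$ attain the minimum defining $y_s$. Then $y_r=e^{1/(4v_r)}$.

Suppose that $r$ stays bounded along infinitely many $s$. The Lipschitz property then gives $y_s\ge s-C$ for all $s$. Hence $h_s\le s^{-2+o(1)}$, contradicting $\sum h_s=\infty$. So $r\to\infty$ with $s$.

If $r\ne s$, let $r'$ be the neighbour of $r$ towards $s$. Minimality gives $e^{1/(4v_{r'})}\ge y_r+1$. But Step 2 gives $|v_{r'}-v_r|\le y_r^{-2+o(1)}$, whence $e^{1/(4v_{r'})}\le y_r+y_r^{-1+o(1)}$. Thus $r=s$ for large $s$. ∎

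**Lemma 9.** *For large $s$ there is a number $\theta_s$, with $c\lambda_s^{-1/2}e^{-\lambda_s}\le\theta_s\le\varepsilon(\lambda_s)$, such that*
$$\frac{v_{s+1}}{v_s}=1-2\theta_s\big(1+O(\sqrt{v_s})\big),\qquad \frac{\rho_{s+1}}{\rho_s}=1-\theta_s\big(1+O(\sqrt{v_s})\big).$$

**Proof.** By Lemma 8, Lemma 7 applies with $\lambda=\lambda_s-1$, and $\lambda\le1/(2v)\le\lambda+2$. Write $\varepsilon=\varepsilon(\lambda)$. Call a quantity *negligible* if it is $O(e^{-(1+c)\lambda})$, and write $\simeq$ for equality up to such a quantity.

Let $I_0=[0,2]$, $I_1=[0,1]$ and $I_2=[1,2]$. Put $e_k=e^+(I_k)$, with maximizer $J_k$, and define
$$D=e_0-e_1-e_2,\qquad L^+=|J_0|-|J_1|-|J_2|,$$
$$Q^+=-2B(I_0)D+e_0^2-(e_1+e_2)^2.$$
Define $L^-$ and $Q^-$ in the same way from $-B$. We take $\theta=\theta_s=\mathbb EL^+$.

*Step 1: passage to the Gaussian model.* Let $\mathcal R$ be the event that $S_n>n/M$ or that some violated interval has $1$ in its interior. Summing Lemma 8 and (9) over $O(q)$ dyadic scales gives $\mathbb P(\mathcal R)\le\varepsilon$.

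The event $\mathcal G^c$ contributes negligibly to the means of $Q,L,Q^\pm,L^\pm$, by Hölder's inequality, since each of their moments is bounded. On $\mathcal R^c$, the contributions of $Q$ and $L$ are negligible by (13). On $\mathcal R^c\cap\mathcal G$, all violated intervals lie in one half, so $Q^\pm=L^\pm=0$.

On $\mathcal R\cap\mathcal G$, Lemma 7 gives $Q=Q^++Q^-+O(\eta)$. Since $\eta\varepsilon$ is negligible,
$$v_{s+1}-v_s\simeq\mathbb EQ^+.\tag{14}$$

To treat $L$, we must compare the lengths of near-maximizers. Put $u=\sqrt\eta$, and let $J_k(\pm u)$ maximize $B(J)\pm u|J|-\sqrt{|J|}$ over $J\subset I_k$. Any $J\subset I_k$ with $B(J)-\sqrt{|J|}\ge e_k-C\eta$ satisfies
$$|J_k(-u)|-Cu\le|J|\le|J_k(u)|+Cu.$$
This applies both to $J_k$ and, when $\sigma=+$, to the interval of Lemma 7.

For each dyadic $\delta$, cover $[0,2]$ by $O(1/\delta)$ overlapping intervals of length $4\delta$ and apply (9). This gives $\mathbb E|J_k|\le\varepsilon$.

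Adding the drift $\pm u$ multiplies the law of $B$ by $\exp((\pm uB(I_0)-u^2)/v)$. This density is $1+O(u\lambda)$ when $|B(I_0)|\le10$, and the complementary event has negligible probability with or without drift. Hence $\mathbb E(|J_k(u)|-|J_k(-u)|)$ is negligible, and the same holds for $-B$. The formula for $K$ in Lemma 7, used on $\mathcal R\cap\mathcal G$, now gives
$$\rho_s-\rho_{s+1}\simeq\rho_{s-q}\,\theta.\tag{15}$$

*Step 2: the size of $\theta$.* Outside $\mathcal B$ we have $L^+\ge0$. Indeed, at most one of $J_1,J_2$ is nonempty, say $J_1$, and it overlaps $J_0$. By (1) and the maximality of $J_1$, the interval $J_0\cup J_1$ is also a maximizer in $I_0$. Thus $J_1\subset J_0$. As $L^+=0$ outside $\mathcal R\cup\mathcal B$, we also have $\theta\le\varepsilon$.

For dyadic $\delta\le1$, let $p_\delta$ be the probability that $B(J)>\sqrt{|J|}$ for some grid interval with $1$ in its interior and $\delta\le|J|\le2\delta$. By (9), $p_\delta\le\varepsilon$.

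Suppose $\delta\ge8/M$. Translate each such $J$ by a multiple of $\delta/8$, moving its centre towards $1$ without passing it, until the centre is within $\delta/8$ of $1$. The translate is a grid interval in $[0,2]$, with at most $5/8$ of its length in either half. At most $17$ translations are used. By stationarity, with probability at least $p_\delta/17$ some translate $J$ satisfies $B(J)>\sqrt{|J|}$.

Outside $\mathcal B$, this forces $J_1=J_2=\emptyset$ and $|J_0|\ge\frac58|J|$, so that $L^+\ge\delta/2$. Therefore
$$\delta p_\delta\le34\,\theta+C\,\mathbb P(\mathcal B).\tag{16}$$
Since $p_1\ge\mathbb P(B(I_0)>\sqrt2)$, we get $\theta\ge c\lambda^{-1/2}e^{-\lambda}$. In particular, negligible quantities are $O(e^{-c\lambda}\theta)$.

*Step 3: the factor two.* The derivative of $e_k$ with respect to the increment of a grid cell is $1$ if the cell lies in $J_k$, and $0$ otherwise. Gaussian integration by parts gives
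$$\mathbb E[B(I_0)D]=v\,\theta.\tag{17}$$

It remains to bound the other term of $Q^+$. Let $e_*$ be the maximum of $B(J)-\sqrt{|J|}$ over the empty interval and the grid intervals with $1$ in their interior. Let $J_*$ be the maximizer. Then $e_0=\max(e_1,e_2,e_*)$. Outside $\mathcal B$ we have $e_1e_2=0$, and so
$$0\le e_0^2-(e_1+e_2)^2\le e_*^2.$$

Jensen's inequality and the Gaussian logarithmic Sobolev inequality [14] give
$$\mathbb Ee_*^2\,\log\frac1{\mathbb P(e_*>0)}\le\operatorname{Ent}(e_*^2)\le\frac{2v}M\,\mathbb E|\nabla e_*|^2=2v\,\mathbb E|J_*|.$$
The logarithm is at least $\lambda/2$, because $\mathbb P(e_*>0)\le\varepsilon$.

Next, $\mathbb E|J_*|\le\sum_\delta2\delta p_\delta$. For a large constant $C_1$, the terms with $\delta<e^{-C_1\sqrt\lambda}$ add up to at most $4e^{-C_1\sqrt\lambda}\varepsilon\le\theta$. Each of the other $O(\sqrt\lambda)$ terms is $O(\theta)$ by (16). Hence $\mathbb Ee_*^2\le Cv\theta/\sqrt\lambda$. With (17), this yields
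$$\mathbb EQ^+=-2v\theta\big(1+O(\lambda^{-1/2})\big).$$
The lemma follows from (14), (15), Lemma 8 and $\rho_s\ge cv_s$. ∎

**Proof of Theorem 6.** By Lemma 9,
$$\Big|\log\frac{\rho_{s+1}^2}{v_{s+1}}-\log\frac{\rho_s^2}{v_s}\Big|\le C\theta_s\sqrt{v_s}\le C\big(\sqrt{v_s}-\sqrt{v_{s+1}}\big).$$
The right side is summable. Thus $\rho_s^2/v_s$ has a limit in $(0,\infty)$, which we call $2\kappa$.

The same lemma gives $\lambda_{s+1}-\lambda_s=e^{-\lambda_s+O(\sqrt{\lambda_s})}$. The sequence therefore takes $e^{k+O(\sqrt k)}$ steps to cross $[k,k+1]$, and $\lambda_s\sim\log s$. Consequently
$$v_s\sim\frac1{2\log s},\qquad \rho_s^2\sim\frac\kappa{\log s}.$$

Let $2^s\le n<2^{s+1}$. By (6),
$$\rho_{2s}-2^{1-s}\le\rho(n)\le\rho_{\lfloor s/2\rfloor}+2^{-s/2},$$
so $\rho(n)^2\sim\kappa/\log\log n$. For $\ell=\lfloor\sqrt n\rfloor$ we have $\rho(\ell)\sim\rho(n)$, and (6) gives
$$\frac{\Sigma_\ell}{n\rho(n)}\to1,\qquad \frac{K(0,n)}{n\rho(n)}\to1\qquad\text{in }L^2.\tag{18}$$
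The second limit follows from the first, because the second variable is nonnegative, has mean one and is dominated by the first.

Finally, cut $[0,n]$ into blocks of dyadic span $m\in(\frac12n\lambda_s^{-4},\,n\lambda_s^{-4}]$ and a remainder. As in the proof of (13), each cut changes $F$ by at most $\sqrt n\,\varepsilon(\lambda_s)$ in $L^1$. The remainder contributes $O(\sqrt m)$. The total error is $o(\sqrt{nv_s})$.

The blocks contribute independent centred variables with variance $(1+o(1))mv_s$ and third absolute moment $O(m^{3/2})$. Their Lyapunov ratio is $O(\lambda_s^{-1/2})$, and the central limit theorem completes the proof. ∎

## 6. The cost of the algorithm

**Theorem 10.** *On the random chain of $2N$ points, the following hold.*

1. *If $1/2<\gamma<1$, then $T_N/N^2\to\rho_\infty^2>0$ in $L^1$.*
2. *If $\gamma=1/2$, then $T_N\log\log N/N^2\to\kappa$ in $L^1$.*
3. *If $0<\gamma<1/2$, then*
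$$2-\frac{1-2\gamma}\gamma\le\limsup_{N\to\infty}\frac{\log\mathbb ET_N}{\log N}\le2-\frac{1-2\gamma}4.$$

**Proof.** We show that, for $n=2N-1$ and every $1\le\ell\le n$,
$$\tfrac14\big(K(0,n)-1\big)^2\le T_N\le\tfrac14(\Sigma_\ell+1)^2+4N(\ell+1).\tag{19}$$
The last round examines every window of positive order of the core. This gives the lower bound.

Consider a pair evaluated as a window of order at most $\ell$, links included. Charge it to the end that is deleted first, breaking ties arbitrarily. Just before that deletion, or at termination if both ends survive, at most $2\ell$ points separate the two ends. Each point is therefore charged at most $2(\ell+1)$ times.

When a window of order greater than $\ell$ is examined, the current chain has no negative window of order at most $\ell$. Take one of the pieces defining $\Sigma_\ell$, and let $a,b$ be the nearest points of the chain such that $[a,b]$ contains the piece. The chain has at most $\ell+1$ points in $[a,b]$, so it coincides there with $\Gamma(a,b)$.

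By (3), the current chain is thus contained in the union of the cores of the pieces. This union has $\Sigma_\ell+1$ points, hence at most $(\Sigma_\ell+1)^2/4$ pairs of opposite parity. This proves (19).

Assertion 2 follows from (18) and (19). For $\gamma>1/2$, (18) also holds, by (6) and $\rho_\infty>0$, and assertion 1 follows.

For $\gamma<1/2$, (6) and (19) give $\mathbb ET_N\le C(n^2\rho(\ell)^2+n\ell)$. Theorem 5 with $\ell=\lfloor n^{3/4}\rfloor$ yields the upper bound. The lower bound is trivial for $\gamma\le1/4$. Otherwise it follows from $\mathbb ET_N\ge(n\rho(n)-1)^2/4$ and Theorem 5. ∎

The average cost is therefore not linear for any $\gamma\in(1/3,1)$, and its exponent tends to $2$ as $\gamma$ increases to $1/2$. We do not determine that exponent for $\gamma<1/2$, nor the value of $\kappa$.

Over the range $100\le N\le500$ tested in [1], the log-log slope of $N^2/\log\log N$ is $1.89$, against the measured $1.87$. The agreement is only suggestive, since our estimates are asymptotic.

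## References

1. J. Delon, J. Salomon, A. Sobolevski, Local matching indicators for concave transport costs, *C. R. Acad. Sci. Paris, Ser. I* 348 (2010), 901–905; arXiv:0912.0179.
2. J. Delon, J. Salomon, A. Sobolevski, Local matching indicators for transport problems with concave costs, *SIAM J. Discrete Math.* 26 (2012); arXiv:1102.1795.
3. J. Delon, J. Salomon, A. Sobolevski, Minimum-weight perfect matching for non-intrinsic distances on the line, arXiv:1102.1558.
4. S. R. Buss, P. N. Yianilos, Linear and $O(n\log n)$ time minimum-cost matching algorithms for quasi-convex tours, *SIAM J. Comput.* 27 (1998), 170–201.
5. S. Caracciolo, M. D'Achille, V. Erba, A. Sportiello, The Dyck bound in the concave 1-dimensional random assignment model, arXiv:1904.10867.
6. M. Goldman, D. Trevisan, On the concave one-dimensional random assignment problem and Young integration theory, arXiv:2305.09234.
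7. A. E. Holroyd, S. Janson, J. Wästlund, Minimal matchings of point processes, arXiv:2012.07129.
8. Y. Imry, S.-K. Ma, Random-field instability of the ordered state of continuous symmetry, *Phys. Rev. Lett.* 35 (1975), 1399–1401.
9. M. Cassandro, E. Orlandi, P. Picco, Typical Gibbs configurations for the 1d random field Ising model with long range interaction, arXiv:1011.6487.
10. M. Aizenman, J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Comm. Math. Phys.* 130 (1990), 489–528.
11. S. Chatterjee, On the decay of correlations in the random field Ising model, arXiv:1709.04151.
12. R. J. McCann, Exact solutions to the transportation problem on the line, *Proc. R. Soc. A* 455 (1999), 1341–1380.
13. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
14. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapter 5.
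15. A. I. Sakhanenko, Estimates in the invariance principle, *Trudy Inst. Mat. SO AN SSSR* 5 (1985), 27–44.
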